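\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE A Short Proof of the Stability Condition for Heterogeneous\\[0.5ex]
Redundancy Systems with Processor Sharing}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider processor-sharing servers of different capacities, fed by a Poisson
stream of multi-type jobs. Each job places identical copies in all its compatible
servers and leaves when the first copy is completed. Anton, Ayesta, Jonckheere and
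Verloop determined the arrival rate below which this system is stable and above
which it is unstable, together with the corresponding threshold for individual
servers. Their proof uses fluid limits and requires atomless, light-tailed job sizes.

We give a short and elementary proof of this result. Stability follows from
monotonicity and the fact that a server never spends more on a job than its size.
Instability follows from the law of large numbers for two Poisson processes. No
fluid limit is taken, and the i.i.d.\ job sizes need only be positive with finite
mean. As in the original result, the threshold itself is not covered.
\end{abstract}

\noindent\textit{Key words:} redundancy models; processor sharing; stochastic
stability; monotonicity.

\section{Introduction}\label{sec:intro}

Replicating a job and keeping the first answer is a common way to reduce latency in
computer systems \cite{DB13,Vul13}. Its cost is the capacity spent on copies that
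are later cancelled. This cost depends on the congestion in all the servers, so
even the stability region of a redundancy system is not obvious.

For Processor Sharing (PS) and identical copies, the region was found by Anton,
Ayesta, Jonckheere and Verloop \cite{AAJV20}, for arbitrary capacities and job
types. One removes the least-loaded servers together with all the job types they can
serve, and repeats. The system is stable if each removed server was underloaded at
the moment of its removal, and unstable if one of them was overloaded.

The proof in \cite{AAJV20} constructs an upper-bound and a lower-bound system,
derives a fluid limit for each, and reduces these limits to that of an M/G/1 PS
queue. It then returns to the stochastic system through a theorem of Lee
\cite{Lee08} and an argument in the style of Dai \cite{Dai96}. This route requires a
job size distribution that has no atoms and is light-tailed. In the present paper we
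work directly with the stochastic system. Our contributions are the following.
\begin{itemize}
\item We prove sufficiency without fluid limits or Lyapunov functions. Each job is
assigned to one of its servers. The first server to accumulate infinitely many
assigned jobs would devote all its capacity to them, and would thus deliver more
work than they bring.
\item We prove necessity without a lower-bound system. As long as the queues in an
overloaded set of servers stay above a line, a job confined to that set has an
explicit earliest departure time. Counting the jobs that cannot yet have left shows
that the queues do stay above the line.
\item Both arguments apply to every job size distribution on $(0,\infty)$ with finite
mean. Hence the two technical assumptions of \cite{AAJV20} can be dropped. We keep
the assumption of Poisson arrivals and, like \cite{AAJV20}, we do not treat the
critical arrival rate.
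\end{itemize}

Section~\ref{sec:related} reviews earlier work and the origin of the ideas we use.
Section~\ref{sec:model} presents the model, and Section~\ref{sec:example} explains
the two arguments on an example. The result is stated in Section~\ref{sec:stab}.
Section~\ref{sec:proof} derives it from one lemma and two propositions, which are
proved in full in the Appendix. Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

In the redundancy-$d$ model, each job chooses $d$ out of $K$ servers of capacity
$\mu$ uniformly at random. For PS, identical copies and exponential sizes of unit
mean, Anton et al.\ \cite{AAJV21} show that the stability threshold is $K\mu/d$.
Raaijmakers, Borst and Boxma \cite{RBB19} study general sizes. For identical copies
they obtain sufficiency by comparison with an M/G/1 PS queue, and necessity for the
fluid model. They point out that the standard theorems linking fluid and stochastic
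stability do not directly cover PS with general sizes.

The closest work is \cite{AAJV20}. The stability condition, and the recursive removal
of servers that defines it, are due to that paper. It contains the only proof we know
for general types and capacities, and the survey \cite{Survey} reports the result
under the same assumptions. Table~\ref{tab} summarizes these results.

\begin{table}[ht]
\centering\small
\caption{Stability results for PS with identical copies.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
& \textbf{Types and capacities} & \textbf{Job sizes}\\ \hline
\cite{AAJV21} & Homogeneous redundancy-$d$ & Exponential\\ \hline
\cite{RBB19} & Homogeneous redundancy-$d$ & General (necessity for the fluid model)\\ \hline
\cite{AAJV20} & General & No atoms, light-tailed\\ \hline
This paper & General & Finite mean\\ \hline
\end{tabular}
\end{table}

The tools behind our sufficiency proof are known. Monotonicity of PS networks is
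studied by Bonald and Prouti\`ere \cite{BP04}, and similar couplings appear in
\cite{AAJV20,RBB19}. Starting a monotone system in the remote past is the method of
Loynes \cite{Loynes}. Brandt and Brandt \cite{BB99} apply it to head-of-the-line PS
with permanent customers, and Sankararaman, Baccelli and Foss \cite{SBF19} combine it
with a zero--one law and rate conservation for interacting PS queues. Stolyar
\cite{Stolyar15} also proves stability through a monotone limit in which queues may
be infinite. For monotone systems with exponential sizes, stability is established
one queue at a time by Hansen, Reynolds and Zachary \cite{HRZ07} and by Borst,
Jonckheere and Leskel\"a \cite{BJL08}. Our balance argument is a counterpart, for
general sizes, of \cite[Proposition~5]{BJL08}.

Our necessity proof is guided by the single overloaded PS queue. Jean-Marie and Robert
\cite{JR94} show that, with unit capacity, arrival rate $\lambda$ and job size $X$, it
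grows linearly at the rate $\alpha>0$ that solves
$\alpha=\lambda\E[1-e^{-\alpha X}]$; see also \cite{PSW06}. We use the same
expression to build a lower bound that holds in several servers at once. None of the
results in this section is invoked in our proofs.

\section{Model description}\label{sec:model}

The set of servers is $S=\{1,\dots,K\}$, and server $s$ has capacity $\mu_s>0$. Jobs
arrive as a Poisson process of rate $\lambda>0$. The type of a job is a nonempty set
$c\subseteq S$. It equals $c$ with probability $p_c$, and
$\mathcal C=\{c:p_c>0\}$. We discard servers that belong to no type. Job sizes are
distributed as a random variable $X>0$ with $\E[X]=1$, and nothing else is assumed
about $X$. Types, sizes and the arrival process are all independent. We call this
marked Poisson process the \emph{input}.

Job $j$ has arrival time $a_j$, type $c_j$ and size $b_j$. It places a copy with
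requirement $b_j$ in each server of $c_j$. We write $M_s(t)$ for the number of copies
in server $s$ at time $t$. Each of them is served at rate $\mu_s/M_s(t)$. When one
copy of a job is completed, the job leaves and all its copies are removed.

The state of the system is the finite list of jobs present, with their types and the
residual requirements of their copies. This is a strong Markov process. Recording
sizes and attained services instead would not affect the proofs.

As in \cite{AAJV20}, the system is \emph{stable} if this process is positive Harris
recurrent, and \emph{unstable} if it is transient. Transience means that the state
space is a countable union of sets, in each of which the expected total time spent is
bounded uniformly in the initial state.

The queues of a subset of servers need not form a Markov process. We call a set of
servers \emph{stable} if, for every initial state, their queue lengths are bounded at
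all times by those of a stable redundancy system built on the same probability space.
Domination by a stable system is also the sense in which \cite{AAJV20} establishes
stability of servers. We call server $s$ \emph{unstable} if $M_s(t)\to\infty$ almost
surely, for every initial state.

\begin{definition}[\cite{AAJV20}]
For $s\in A\subseteq S$, let
\[
p(s,A):=\sum_{c\in\mathcal C:\ s\in c\subseteq A}p_c .
\]
The \emph{capacity-to-fraction-of-arrivals ratio} of $s$ in $A$ is $\mu_s/p(s,A)$,
with the convention $\mu_s/0=\infty$.
\end{definition}

\section{An illustrative example}\label{sec:example}

This section only provides intuition. Take three servers with capacities $(6,2,1)$,
and let the types $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ be equally likely.

Suppose first that $\lambda=5$. Server 1 receives work at rate $10/3<6$, so its queue
does not explode. Server 2 receives work at rate $10/3>2$ and looks overloaded.
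However, its jobs of type $\{1,2\}$ are also present in server 1, so there are few of
them. If server 2 had a very long queue, nearly all its capacity would go to type
$\{2,3\}$. This type brings work only at rate $5/3<2$, so the long queue cannot
persist. Finally, every job in server 3 is also present in server 1 or server 2.

Suppose now that $\lambda=7$. Server 1 is still underloaded, but type $\{2,3\}$ alone
brings work at rate $7/3$, which exceeds both $\mu_2$ and $\mu_3$. Assume that
$M_s(t)\ge\eps\mu_st$ for $s=2,3$. Each copy of a type-$\{2,3\}$ job is then served at
rate at most $1/(\eps t)$. Hence a job of size $b$ that arrives at time $a$ stays at
least until time $ae^{\eps b}$. At a large time $t$, this accounts for about
$\frac73\,t\,\E[1-e^{-\eps X}]$ jobs. For small $\eps$ this number is close to
$\frac73\eps t$, which is more than the $\eps\mu_st$ that we assumed. The linear
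growth therefore sustains itself.

\section{Stability condition}\label{sec:stab}

We recall the subsystems of \cite{AAJV20}. Let $S_1=S$. As long as $S_i$ contains a
type $c\in\mathcal C$ as a subset, define
\[
CAR_i:=\max_{s\in S_i}\frac{\mu_s}{p(s,S_i)},\qquad
\mathcal L_i:=\Big\{s\in S_i:\frac{\mu_s}{p(s,S_i)}=CAR_i\Big\},\qquad
S_{i+1}:=S_i\setminus\mathcal L_i .
\]
Let $i^*$ be the last index for which $S_i$ contains a type. In the example of
Section~\ref{sec:example} we have $\mathcal L_1=\{1\}$, $CAR_1=9$,
$\mathcal L_2=\{2\}$, $CAR_2=6$ and $i^*=2$.

The next two statements are Proposition~1 and Corollary~2 of \cite{AAJV20}, now for
any job size $X>0$ with unit mean.

\begin{proposition}\label{prop:main}
Let $i\le i^*$.
\begin{enumerate}
\item[(i)] If $\lambda<CAR_l$ for all $l\le i$, then the set of servers
$\mathcal L_1\cup\dots\cup\mathcal L_i$ is stable. For every initial state, their
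queue lengths are tight over $t\ge0$, and the first time at which they are all empty
has finite mean.
\item[(ii)] If $\lambda>CAR_l$ for some $l\le i$, then every server $s\in S_l$, and in
particular every $s\in\mathcal L_i$, is unstable. For every initial state,
$\liminf_{t\to\infty}M_s(t)/t>0$ almost surely.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:main}
Let $\lambda^R:=\min_{i\le i^*}CAR_i$. The redundancy system is stable if
$\lambda<\lambda^R$ and unstable if $\lambda>\lambda^R$.
\end{corollary}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof}

We give one criterion for stability and one for instability. Neither mentions the
recursion of Section~\ref{sec:stab}, which serves only to show that one of them
applies.

\subsection*{Sufficient stability condition}

We first note that adding work never makes a job leave earlier. In the following
lemma, the copies of a job may have different requirements, with values in
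$(0,\infty]$. Initial jobs are regarded as arriving at the starting time, with their
residual requirements.

\begin{lemma}\label{lem:mono}
Consider two systems with the same servers, each receiving finitely many jobs in
bounded time. Suppose that the second is obtained from the first by adding jobs and
increasing requirements. Then every job present in the first system at a given time is
also present in the second.
\end{lemma}

Call server $\min c$ the \emph{home} of a type-$c$ job. Jobs with home $s$ arrive at
rate
\[
\lambda_s:=\lambda\sum_{c\in\mathcal C:\ \min c=s}p_c .
\]

\begin{proposition}\label{prop:suff}
If $\lambda_s<\mu_s$ for all $s\in S$, then the system is stable. For every initial
state, the number of jobs is tight over $t\ge0$, and the system empties in a time with
finite mean.
\end{proposition}

We can now prove Proposition~\ref{prop:main}(i). Renumber the servers so that those of
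$\mathcal L_1$ come first, then those of $\mathcal L_2$, and so on, with those of
$S_{i^*+1}$ last. If $s\in\mathcal L_l$ and $\min c=s$, then $s\in c\subseteq S_l$.
Hence
\begin{equation}\label{eq:home}
\lambda_s\le\lambda\,p(s,S_l)<\mu_s
\qquad\text{if } s\in\mathcal L_l \text{ and } \lambda<CAR_l .
\end{equation}

Let $U=\mathcal L_1\cup\dots\cup\mathcal L_i$, and give an infinite requirement to
every copy outside $U$. By Lemma~\ref{lem:mono}, this can only increase the queue
lengths. The servers of $U$ now form a redundancy system of their own, with types
$c\cap U\ne\emptyset$. Since $U$ is an initial segment of $S$, its jobs keep their
homes. By \eqref{eq:home}, Proposition~\ref{prop:suff} applies to this system, which
proves~(i).

If $\lambda<\lambda^R$, then \eqref{eq:home} covers all servers outside $S_{i^*+1}$.
The servers in $S_{i^*+1}$ have $\lambda_s=0$, because this set contains no type. Thus
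Proposition~\ref{prop:suff} applies to the whole system, which proves the first half
of Corollary~\ref{cor:main}.

\subsection*{Necessary stability condition}

\begin{proposition}\label{prop:nec}
Let $A\subseteq S$ be nonempty, and suppose that $\lambda\,p(s,A)>\mu_s$ for all
$s\in A$. Then there is an $\eps>0$ such that, for every initial state, almost surely
\[
\liminf_{t\to\infty}M_s(t)/t\ge\eps\mu_s\qquad\text{for all } s\in A .
\]
Moreover, the system is unstable.
\end{proposition}

If $\lambda>CAR_l$, then $\lambda\,p(s,S_l)>\mu_s$ for all $s\in S_l$, since $CAR_l$
is the largest ratio in $S_l$. Taking $A=S_l$ gives Proposition~\ref{prop:main}(ii)
and the second half of Corollary~\ref{cor:main}.

\begin{remark}
In \cite{AAJV20}, the light tail is needed to pass from the fluid model to positive
Harris recurrence. Here that step is replaced by the observation that an almost surely
finite set of jobs has an almost surely finite largest size. This holds whatever the
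tail of $X$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With Poisson arrivals, PS and identical copies, the stability threshold of
\cite{AAJV20} can be obtained without fluid limits, and it is valid for all positive
job sizes with finite mean. Our arguments say nothing about the case
$\lambda=\lambda^R$. They also leave open which moments of the stationary queue
lengths are finite when $X$ is heavy-tailed.

\appendix
\section*{APPENDIX}
\section{Proofs of Section~\ref{sec:proof}}

We extend the input to all times $t\in\mathbb R$. Besides the strong law of large
numbers, Wald's identity and the mapping theorem for Poisson processes, we use two
textbook facts.
\begin{itemize}
\item \emph{Ergodicity.} The input is ergodic under the unit time shift. Thus an event
that coincides almost surely with its shift has probability $0$ or $1$. Also, an event
of positive probability occurs almost surely for the input shifted by some integer
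$k\ge1$.
\item \emph{Regeneration} \cite[Chapters VI--VII]{Asmussen}. Suppose that a strong
Markov process reaches a given state almost surely from every initial state, and stays
there for an exponential time. If the time between successive entrances to that state
has finite mean, then the process is positive Harris recurrent.
\end{itemize}

\subsection*{Sufficient stability condition}

\noindent\textbf{Proof of Lemma~\ref{lem:mono}}

Let $d_j$ and $d'_j$ be the departure times of job $j$ in the first and second system.
Suppose that $d'_j<d_j$ for some job, and choose such a job with $d'_j$ minimal. By
minimality, before time $d'_j$ every job present in the first system is present in the
second. During $[a_j,d'_j)$, each copy of $j$ is therefore served at least as fast in
the first system as in the second, and its requirement is no larger. Hence
$d_j\le d'_j$, a contradiction. \hfill$\Box$

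\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:suff}}

Fix an initial state with $n\ge0$ jobs. Make these jobs \emph{permanent} by giving all
their copies infinite requirements, and call the other jobs \emph{ordinary}. We refer
to the result as the upper-bound (UB) system. By Lemma~\ref{lem:mono}, it contains at
all times every job of the original system.

\medskip
\noindent\emph{Step 1: the UB system started in the remote past holds finitely many
jobs.} For $u\le t$, start the UB system at time $u$ with only the permanent jobs, and
let $J(u,t)$ be the set of ordinary jobs present at time $t$. Starting earlier only
adds jobs at time $u$. So, by Lemma~\ref{lem:mono}, $J(u,t)$ increases to a set $J(t)$
as $u\downarrow-\infty$. Let $N_s(u,t)$ and $N_s(t)$ be the numbers of jobs with home
$s$ in $J(u,t)$ and $J(t)$.

A job in $J(1)$ either belongs to $J(0)$ or arrives in $(0,1]$. Thus the event
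$\{N_s(0)<\infty\}$ is contained in its shift $\{N_s(1)<\infty\}$, which has the same
probability. By ergodicity, this probability is $0$ or $1$.

Suppose that it is $0$ for some server, and let $s$ be the smallest such server. Put
\[
R(u,t):=\frac{N_s(u,t)}{n+N_1(u,t)+\dots+N_s(u,t)}\in[0,1],\qquad 0/0:=0 .
\]
Almost surely, $N_s(0)=\infty$ and $N_r(0)<\infty$ for all $r<s$, so $R(-t,0)\to1$ as
$t\to\infty$. By stationarity of the input and bounded convergence,
\begin{equation}\label{eq:one}
\E[R(0,t)]=\E[R(-t,0)]\longrightarrow1 .
\end{equation}

Every job with a copy in server $s$ has its home in $\{1,\dots,s\}$. Hence, in the UB
system started at time $0$, server $s$ works on ordinary jobs with home $s$ at rate at
least $\mu_sR(0,t)$. The work it does on them during $[0,T]$ is at most the total size
of those that arrive in this interval. Taking expectations,
\[
\mu_s\int_0^T\E[R(0,t)]\,dt\le\lambda_sT .
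\]
Dividing by $T$ and using \eqref{eq:one} gives $\mu_s\le\lambda_s$, a contradiction.
Therefore $J(0)$ is almost surely finite.

The number and sizes of the jobs in $J(0,t)$ are distributed as those in
$J(-t,0)\subseteq J(0)$. In particular, the number of jobs is tight.

\medskip
\noindent\emph{Step 2: the UB system is often idle.} From now on the UB system starts
at time $0$. Call it \emph{idle} when it holds no ordinary job. By Step~1, there is a
$w\ge1$ such that for every $t\geq0$, with probability at least $1/2$, the set
$J(0,t)$ has at most $w$ jobs, each of size at most $w$.

Let $\mu_{\min}=\min_s\mu_s$ and $L=w(n+w)/\mu_{\min}$. If the above event occurs and
no job arrives in $(t,t+L]$, then every copy is served at rate at least
$\mu_{\min}/(n+w)$ in this interval, and the system is idle at time $t+L$. Arrivals
after $t$ are independent of $J(0,t)$, so
\begin{equation}\label{eq:idle}
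\PP(\text{the UB system is idle at time } t+L)\ge\tfrac12e^{-\lambda L}
\qquad\text{for all } t\ge0 .
\end{equation}

The UB system is in the same state whenever it is idle. Its path therefore splits into
i.i.d.\ cycles, each made of an exponential idle period of rate $\lambda$ and a busy
period, which a priori may be infinite. If a cycle had infinite mean length, the
fraction of idle time in $[0,T]$ would tend to $0$ almost surely, by the strong law.
So would its expectation, contradicting \eqref{eq:idle}. Hence cycles have finite mean
length.

\medskip
\noindent\emph{Step 3: the original system empties.} For $n=0$ the two systems
coincide. Thus the time between successive entrances of the original system to the
empty state has finite mean.

For $n\ge1$, let $B$ be the largest initial residual requirement. While the UB system
is idle, the original system holds only initial jobs, and serves each of their copies
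at rate at least $\mu_{\min}/n$. It is therefore empty at some time during the first
idle period that is longer than $nB/\mu_{\min}$. The index of that cycle is a
geometric stopping time. By Wald's identity, the original system empties in a time
with finite mean. Positive Harris recurrence follows by regeneration. \hfill$\Box$

\subsection*{Necessary stability condition}

\noindent\textbf{Proof of Proposition~\ref{prop:nec}}

As $\eps\downarrow0$, we have $\E[1-e^{-\eps X}]/\eps\uparrow\E[X]=1$. We can thus fix
$\eps>0$ such that
\begin{equation}\label{eq:eps}
\lambda\,p(s,A)\,\E[1-e^{-\eps X}]>\eps\mu_s\qquad\text{for all } s\in A .
\end{equation}
It is convenient to start the system at time $-1$, in an arbitrary state.

\medskip
\noindent\emph{Step 1: an event that depends only on the input.} Call job $j$
\emph{internal} if $a_j>0$ and $c_j\subseteq A$, and give it the \emph{release time}
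$e_j:=a_je^{\eps b_j}$. For $s\in A$, let $Z_s(t)$ be the number of internal jobs with
$s\in c_j$ and $a_j\le t<e_j$.

The arrival times of the internal jobs with $s\in c_j$ form a Poisson process of rate
$\lambda\,p(s,A)$. By the mapping theorem, their release times also form a Poisson
process. Its rate is $\lambda\,p(s,A)\,\E[e^{-\eps X}]$, because $e_j\le t$ means
$a_j\le te^{-\eps b_j}$. Since $Z_s$ is the difference of these two counting
processes, $Z_s(t)/t$ converges almost surely to the left-hand side of
\eqref{eq:eps}. Hence, for some constant $T>0$, the event
\[
G_1:=\{Z_s(t)\ge\eps\mu_st\ \text{ for all } t\ge T \text{ and } s\in A\}
\]
has positive probability.

Let $\mu_{\rm tot}=\sum_{r\in S}\mu_r$. Let $G_0$ be the event that during $(-1,0]$
each server $s\in A$ receives copies of at least $\eps\mu_sT+(T+1)\mu_{\rm tot}$ jobs
of size at least $1$. Since $\PP(X\ge1)>0$, this event has positive probability, and
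it is independent of $G_1$. Thus $G:=G_0\cap G_1$ has probability $q>0$.

\medskip
\noindent\emph{Step 2: on $G$, whatever the initial state,}
\begin{equation}\label{eq:line}
M_s(t)\ge\eps\mu_st\qquad\text{for all } t\ge0 \text{ and } s\in A .
\end{equation}
The servers together do at most $(T+1)\mu_{\rm tot}$ units of work in $(-1,T]$. So at
most that many of the jobs counted in $G_0$ leave by time $T$, and \eqref{eq:line}
holds for $t\le T$.

For $t\ge T$, it suffices to show that no internal job leaves before its release time,
since then $M_s(t)\ge Z_s(t)$. Suppose that $j$ is the first to do so, at time
$d<e_j$. For $t<d$, every job counted in $Z_s(t)$ is still present, so \eqref{eq:line}
holds on $[0,d)$. All the copies of $j$ are in servers of $A$. By time $d$, each of
them has received
\[
\int_{a_j}^d\frac{\mu_s}{M_s(t)}\,dt\le\int_{a_j}^d\frac{dt}{\eps t}
=\frac1\eps\log\frac{d}{a_j}<b_j
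\]
units of service, where $s$ is its server. So $j$ cannot leave at time $d$, and this
contradiction proves \eqref{eq:line}.

\medskip
\noindent\emph{Step 3: almost sure growth and transience.} By ergodicity, almost surely
$G$ occurs for the input shifted by some integer $k\ge1$. Step~2 applies whatever the
state at time $k-1$, and gives $M_s(t)\ge\eps\mu_s(t-k)$ for all $t\ge k$ and
$s\in A$. This is the first claim.

Finally, fix $s\in A$ and an integer $m\geq 0$. Let $\eta$ be the total time spent in
$\{M_s\le m\}$, and let $t_m=1+m/(\eps\mu_s)$. By \eqref{eq:line},
$\PP(\eta\le t_m)\ge q$ for every initial state. Applying the strong Markov property
each time a further amount $t_m$ has been spent in this set gives
$\PP(\eta>rt_m)\le(1-q)^r$ for all integers $r\ge0$. Hence $\E[\eta]\le t_m/q$ for
every initial state. The sets $\{M_s\le m\}$ cover the state space, so the process is
transient. \hfill$\Box$

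\end{document}
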